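\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}

\begin{document}
\title{Efficiency of Voluntary Fleets with Private Randomization in Non-Atomic Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider non-atomic Bayesian routing games with one origin and one destination. A fleet coordinator owns a fraction $\alpha$ of the traffic, and every other user may either join the fleet for the trip or route selfishly. The coordinator is at least as informed as the users and commits to a routing policy, which may depend on a private lottery. Users decide whether to join before learning their route. For arbitrary continuous non-decreasing delays, and for every target flow that puts at most half of the traffic on each link, we construct a policy under which joining is an equilibrium. Its expected travel time is within a factor $16/\alpha$ of that of the target on planar networks, and within a factor $200\sqrt{\ln(2n)}/\alpha$ on any network with $n$ links. No factor below $1/\alpha$ can be guaranteed. If users can instead see their route before deciding, the worst-case factor is at least linear in $n$, even on planar networks with convex delays.
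\end{abstract}

\section{Introduction}
When many travelers choose their routes selfishly, traffic settles at a Wardrop equilibrium \cite{wardrop,beckmann}. For general delay functions, its travel time can exceed the optimal one by an arbitrary factor \cite{rt}. A central question about coordinated fleets is whether controlling a fraction $\alpha$ of the vehicles is enough to bound this loss. In Stackelberg routing \cite{klo}, a leader places that fraction first and the other users respond selfishly. The leader can then guarantee a factor $1/\alpha$ on parallel links \cite{roughgarden} and a factor $1+1/\alpha$ on series-parallel networks \cite{swamy}. On general networks with one origin and one destination, however, Bonifaci, Harks, and Sch\"afer showed that every Stackelberg strategy may lose a factor linear in the size of the network \cite{bhs}.

A second way to influence traffic is through information \cite{das,zhu,ambrogio25}. Ambrogio, Cianfanelli, Como, and Frasca \cite{source} brought fleets and information together. In their game, a fleet coordinator and selfish users act on different private messages, and they give conditions for the existence and uniqueness of the equilibrium. As in the deterministic model of \cite{toso}, the size of the fleet is given. Their model has a feature that deterministic models lack: the flow of the fleet depends on a message that the other users do not see. This can give those users a reason to join. Jamr\'oz, Kucharski, and Watling \cite{jkw} showed on parallel routes that unpredictable routing helps a fleet to gain market share, and warned that it may degrade traffic; see also the simulations in \cite{jgk}.

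In this paper, we show that the same device gives efficiency guarantees that Stackelberg routing cannot give. The coordinator owns a fraction $\alpha$ of the traffic, knows at least as much as the users, and commits to a policy driven by a private lottery. Every other user may hand over her routing for the trip, without seeing the route first, or travel on her own. No payments are made. We take as a target any flow that puts at most half of the traffic on each link, for instance the system optimum when it has this property. For arbitrary continuous non-decreasing delays, we find a policy under which joining is an equilibrium and the cost is within a factor $16/\alpha$ of the target on planar networks (Theorem~\ref{thm:planar}). On arbitrary networks with $n$ links the factor is $200\sqrt{\ln(2n)}/\alpha$ (Theorem~\ref{thm:general}). More concentrated targets are allowed at the price of a larger factor.

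The order $1/\alpha$ is optimal (Proposition~\ref{prp:alpha}). Moreover, it is essential that users decide before seeing their route. If they can reject it, then no combination of randomization and private recommendations avoids a loss linear in $n$, even on planar networks with convex delays and for targets of the same kind (Theorem~\ref{thm:obedient}). This extends the negative result of \cite{bhs} to information design.

Section~II presents the model and the two equilibrium notions. Section~III constructs the policies and proves the upper and lower bounds. Section~IV discusses what remains open.

\section{Model}

\subsection{Transportation network}
The network is a finite directed multigraph with node set $\mc V$ and link set $\mc E$, where $n=|\mc E|$. Link $e$ has tail $\sigma(e)$ and head $\xi(e)$. A unit mass of traffic travels from an origin $o$ to a destination $d\neq o$, along the nonempty set $\mc P$ of simple paths from $o$ to $d$. Let $A$ be the link-path incidence matrix and $\Delta_{\mc P}$ the set of probability vectors on $\mc P$. The set of \emph{flows} is
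$$\mc F=\{Ay:\ y\in\Delta_{\mc P}\}\subseteq[0,1]^{\mc E}.$$
A flow is \emph{acyclic} if its support contains no directed cycle. A \emph{circulation} is a vector in $\R^{\mc E}$, with entries of any sign, that is conserved at every node, including $o$ and $d$.

The state of the world $W$ is a random variable with values in a finite set $\mc W$. In state $w$, link $e$ has a continuous non-decreasing delay function $\tau_e(w,\cdot):[0,1]\to\R_+$. We assume neither convexity nor any growth condition. For a flow $f$, we write $\tau(w,f)$ for the vector of link delays and $c_p(w,f)=\sum_eA_{ep}\tau_e(w,f_e)$ for the travel time of path $p$.

\subsection{Information}
As in \cite{source}, the coordinator observes a message $M$ in a finite set $\mc M$, and each user observes a message in a finite set $\bar{\mc M}$. The joint law of $(W,M,\bar M)$, where $\bar M$ is the message of a user, is commonly known and is the same for all users.

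\begin{assumption}\label{ass:info}
$\bar M$ and $W$ are conditionally independent given $M$.
\end{assumption}

Thus users know nothing about the state that the coordinator does not know. The assumption holds, for example, when $M=W$, however well informed the users are.

After observing $M$, the coordinator draws a finite-valued \emph{lottery} $L$. Its law may depend on $M$, and it is conditionally independent of $(W,\bar M)$ given $M$. Users do not observe $L$.

\subsection{Stable policies}
A fraction $\alpha$ in $(0,1)$ of the traffic is \emph{captive} and always follows the coordinator. The remaining fraction $\beta=1-\alpha$ consists of \emph{free} users.

A \emph{policy} specifies the law of $L$ given $M$, together with two path distributions: $x(M,L)$ for the captive vehicles and $y(M,L)$ for the free users who join. The coordinator announces the policy and is committed to it. Joining users are treated symmetrically: each is assigned path $p$ with probability $y_p(M,L)$, independently of her message. The random rotation of the user interval in \cite{source} realizes such an assignment. When all free users join, the aggregate flow is
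$$F=\alpha X+\beta Z,\quad X=Ax(M,L),\quad Z=Ay(M,L).$$
The \emph{cost} of the policy is $J=\E[F\cdot\tau(W,F)]$. Since everybody is in the fleet, $J$ is both the travel time of the fleet and the social cost.

\begin{definition}\label{def:stable}
A policy is \emph{stable} if
\begin{equation}\label{eq:stable}
\E\big[Z\cdot\tau(W,F)-c_q(W,F)\,\big|\,\bar M=\bar m\big]\le0
\end{equation}
for every path $q$ and every message $\bar m$ of positive probability. It is \emph{obedient} if, for all such $\bar m$ and all paths $p,q$,
\begin{equation}\label{eq:obedient}
\E\big[y_p(M,L)\big(c_p(W,F)-c_q(W,F)\big)\,\big|\,\bar M=\bar m\big]\le0.
\end{equation}
\end{definition}

Condition \eqref{eq:stable} is the Bayesian Wardrop condition with one additional action, namely riding with the fleet. It says that it is an equilibrium for all free users to take that action. Condition \eqref{eq:obedient} says that they still comply after seeing their route. Summing \eqref{eq:obedient} over $p$ shows that obedient policies are stable.

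\begin{remark}\label{rem:concepts}
Stability is a coarse correlated equilibrium condition \cite{moulin} on the free users. Obedience is the usual constraint of information design \cite{bm}, here combined with a committed leader as in \cite{ck}. Suppose that $W$, $M$, and $\bar M$ are deterministic. Then a Stackelberg strategy and the equilibrium it induces form an obedient policy. By the revelation principle, so does a randomized Stackelberg strategy accompanied by arbitrary private messages. A policy that remains stable when $L$ is made public assigns only shortest paths, so it is obedient too. Finally, some captive traffic is needed: without it, coarse correlation cannot improve on the Wardrop equilibrium \cite{kst}.
\end{remark}

We compare policies with a \emph{target} $f:\mc M\to\mc F$, whose cost is $C(f)=\E[f(M)\cdot\tau(W,f(M))]$. A target of minimum cost is a system optimum for the information of the coordinator.

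\begin{definition}\label{def:spread}
Let $\eta$ be in $(0,1]$. A target $f$ is \emph{$\eta$-spread} if, for every $m$, the flow $f(m)$ is acyclic and every link $e$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(i)] $1-f_e(m)\ge\eta f_e(m)$;
\item[(ii)] $\tau_e(w,1)=\tau_e(w,f_e(m))$ for every $w$ in $\mc W$.
\end{enumerate}
\end{definition}

Condition (i) asks that the traffic avoiding a link be at least $\eta$ times the traffic using it. Condition (ii) exempts, among others, links with constant delay and links that carry all the traffic. A target that puts at most half of the traffic on each link becomes $1$-spread once its cycles are cancelled, and this does not increase its cost.

\begin{ex}\label{ex:three}
Let $\alpha=0.2$ and let the state be deterministic. Take three parallel links with $\tau_1(r)=\tau_2(r)=(20r-7)_+$ and $\tau_3(r)=1$. A link with delay below $1$ carries less than $0.4$, so the free users cannot all fit on such links. Hence, under a stable policy without lottery, all delays are at least $1$ and $J\ge1$.

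Now consider the following lottery.
\begin{center}
\begin{tabular}{cccc}
\hline
prob. & $\alpha X$ & $\beta Z$ & delays\\
\hline
$0.6$ & $(0,0,0.2)$ & $(0.35,0.35,0.1)$ & $(0,0,1)$\\
$0.2$ & $(0.2,0,0)$ & $(0.3,0.35,0.15)$ & $(3,0,1)$\\
$0.2$ & $(0,0.2,0)$ & $(0.35,0.3,0.15)$ & $(0,3,1)$\\
\hline
\end{tabular}
\end{center}
The expected delays are $(0.6,0.6,1)$, and a user who joins has expected travel time $0.6$. The policy is therefore stable, and its cost is $0.84$. Members accept being sent on the slow third link at times because they are partly steered away from the jam. The policy is not obedient, since a user assigned to link $3$ expects a delay of $0.75$ on link $1$.
\end{ex}

\section{Main results}
To extend Example~\ref{ex:three} to a network, the coordinator must make the load of all links unpredictable at once, while conserving flow. We first show that such a perturbation yields a cheap stable policy. We then construct it on planar and on arbitrary networks, and finally prove the lower bounds.

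\subsection{From dithers to stable policies}

\begin{definition}
Let $f$ be an acyclic flow and let $\kappa$ be in $(0,1]$. A \emph{dither of strength $\kappa$} for $f$ is a finite-valued random circulation $D$, with the same law as $-D$, such that
$$|D_e|\le f_e,\qquad \E|D_e|\ge\kappa\min\{f_e,1-f_e\},\qquad\forall e\in\mc E.$$
\end{definition}

The vectors $f+D$ and $f-D$ are nonnegative, carry one unit from $o$ to $d$, and have acyclic support. Hence they belong to $\mc F$.

The next lemma concerns a single link. It shows that, if the mean load is close to or below the target load, then any delay in excess of the target delay is correlated with the dither.

\begin{lemma}\label{lem:link}
Let $Y$ be a finite-valued random variable with the same law as $-Y$, and let $u,\ell$ in $[0,1]$ be such that $u+Y\in[0,1]$. If $\varphi:[0,1]\to\R_+$ is non-decreasing and vanishes on $[0,\ell]$, then
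$$\big(\ell-u+\E|Y|\big)\,\E[\varphi(u+Y)]\le2\,\E[Y\varphi(u+Y)].$$
\end{lemma}

\begin{proof}
The variable $\varphi(u+Y)$ is a nonnegative combination of indicators $\1\{Y\ge t\}$ with $t\ge\ell-u$ and $\P(Y\ge t)>0$. It thus suffices to show that
\begin{equation}\label{eq:step}
(t+\E|Y|)\,\P(Y\ge t)\le2\,\E[Y\1\{Y\ge t\}].
\end{equation}
If $t>0$, symmetry gives $\E[Y\,|\,Y\ge t]=\E\big[|Y|\,\big|\,|Y|\ge t\big]$. This is at least $t$ and at least $\E|Y|$, which proves \eqref{eq:step}. If $t\le0$, symmetry shows that the right-hand side of \eqref{eq:step} equals $\E[|Y|\1\{|Y|>|t|\}]$, which is at least $(\E|Y|-|t|)_+$.
\end{proof}

\begin{prp}\label{prp:reduction}
Let Assumption~\ref{ass:info} hold and let $f$ be an $\eta$-spread target. Suppose that every $f(m)$ has a dither of strength $\kappa$ with at most $k$ values. Then there is a stable policy with at most $k+1$ lottery outcomes and
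$$J\le\frac{8}{\alpha\eta\kappa}\,C(f).$$
\end{prp}

\begin{proof}
By Assumption~\ref{ass:info}, the variables $W$, $\bar M$, and $L$ are mutually independent given $M$. Hence, given $(M,\bar M,L)$, the expected delay of link $e$ is $\tau^M_e(F_e)$, where $\tau^m_e(r)=\E[\tau_e(W,r)\,|\,M=m]$. It is therefore enough to prove the claim for each $m$ with the deterministic delays $\tau^m$. Averaging over $M$ then gives both \eqref{eq:stable} and the cost bound.

Fix $m$ and drop it from the notation. Let $D$ be the dither of $f$, and put
$$C=f\cdot\tau(f),\qquad a=\alpha/8,\qquad\theta=\eta\kappa.$$
We must find a stable policy with $J\le C/(a\theta)$.

\emph{Step 1: a dithered equilibrium.} The functions
\begin{equation}\label{eq:smoothed}
r\mapsto\E\big[\tau_e\big((1-6a)r+6af_e+aD_e\big)\big]
\end{equation}
are continuous and non-decreasing on $[0,1]$. Let $g$ in $\mc F$ be a Wardrop equilibrium for these delays \cite{beckmann}. Define the random flow
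$$\tilde F=(1-6a)g+5af+a(f+D),$$
its mean $u=(1-6a)g+6af$, and the mean delays $\bar\tau=\E[\tau(\tilde F)]$. By the choice of $g$, the number $\Lambda=g\cdot\bar\tau$ is the length of a shortest path for $\bar\tau$. Put
$$R=f\cdot\bar\tau,\qquad G=R-\Lambda\ge0,$$
$$S=\E[D\cdot\tau(\tilde F)],\qquad N=S-G.$$

\emph{Step 2: the cost of $\tilde F$.} Write $\tau_e=\tau^0_e+\varphi_e$, where $\tau^0_e(r)=\min\{\tau_e(r),\tau_e(f_e)\}$. Let $\chi_e=f_e-u_e+a\theta f_e$. Since $u_e\ge6af_e$, we have $\chi_e\le f_e$, and so
$$\chi_e\E[\tau^0_e(\tilde F_e)]\le f_e\tau_e(f_e).$$
We also have
$$\chi_e\E[\varphi_e(\tilde F_e)]\le2a\E[D_e\varphi_e(\tilde F_e)]\le2a\E[D_e\tau_e(\tilde F_e)].$$
To see the first inequality, note that $\varphi_e=0$ in case (ii) of Definition~\ref{def:spread}. In case (i) we have $\E|D_e|\ge\theta f_e$, and Lemma~\ref{lem:link} applies with $Y=aD_e$ and $\ell=f_e$. The second inequality holds because $D_e$ is symmetric and $\tau^0_e$ is non-decreasing.

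Adding the two bounds and summing over the links gives $(1-6a)G+a\theta R\le C+2aS$. Since $1-6a\ge2a$,
\begin{equation}\label{eq:R}
a\theta R\le C+2aN.
\end{equation}
The cost of $\tilde F$ is $\tilde J=u\cdot\bar\tau+aS=R-(1-6a)G+aS$. Therefore
\begin{equation}\label{eq:Jtilde}
\tilde J\le R+aN\le\frac{C}{a\theta}+\Big(\frac2\theta+a\Big)N.
\end{equation}

\emph{Step 3: the case $N\le0$.} Let the lottery be $D$, and set
$$Z=g,\qquad\alpha X=2ag+5af+a(f+D).$$
Then $X\in\mc F$ and $F=\tilde F$. A joining user has expected travel time $\Lambda$, so the policy is stable. By \eqref{eq:Jtilde}, its cost is at most $C/(a\theta)$.

\emph{Step 4: the case $N>0$.} We now route the free users against the dither. Let $b=5a/2$ and
\begin{align*}
\tilde Z&=(1-b)g+b(f-D),\\
\alpha\tilde X&=(2a+\beta b)g+(5a-2\beta b)f+(a+\beta b)(f+D).
\end{align*}
The three coefficients in the last line are nonnegative and sum to $\alpha$. Hence $\tilde X$ and $\tilde Z$ are in $\mc F$, and direct substitution gives $\alpha\tilde X+\beta\tilde Z=\tilde F$. Moreover,
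$$\E[\tilde Z\cdot\tau(\tilde F)]=\Lambda+bG-bS=\Lambda-bN.$$
With probability $\rho=C/(C+bN)$, the coordinator draws $D$ and uses $(\tilde X,\tilde Z)$. Otherwise, it uses $X=Z=f$. Since $(1-\rho)C=\rho bN$, a joining user has expected travel time
$$(1-\rho)C+\rho(\Lambda-bN)=\rho\Lambda.$$
Delays are nonnegative, so every path has expected travel time at least $\rho\Lambda$. The policy is thus stable. By \eqref{eq:Jtilde},
$$J=\rho(bN+\tilde J)\le\rho\Big(\frac{C}{a\theta}+\Big(\frac2\theta+a+b\Big)N\Big).$$
As $a+b<1/2$ and $\theta\le1$, we have $2/\theta+a+b\le5/(2\theta)=b/(a\theta)$. Hence $J\le\rho(C+bN)/(a\theta)=C/(a\theta)$.
\end{proof}

\begin{remark}
Without the dither, Step 1 is the SCALE strategy of Stackelberg routing \cite{roughgarden}. Truncating delays at a reference flow, as in Step 2, is reminiscent of the bicriteria bound of \cite{rt}. What the dither adds is inequality \eqref{eq:R}. It says that the dithered equilibrium can be expensive only if it offers the members of the fleet a proportionally large advantage. In that case it needs to be played only rarely.
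\end{remark}

\subsection{Planar networks}
We call the network planar if its underlying undirected graph is planar. The origin and the destination need not lie on a common face.

\begin{lemma}\label{lem:planar}
On a planar network, every acyclic flow has a dither of strength $1/2$ with at most four values.
\end{lemma}

\begin{proof}
Draw the support of the flow $f$, which is connected, in the plane. Let $e^+$ and $e^-$ be the faces on the left and on the right of link $e$. We use the classical duality between circulations and face potentials \cite{tutte}: link values in an abelian group are conserved at every node if and only if they have the form $\phi(e^+)-\phi(e^-)$ for a function $\phi$ on the faces.

The imbalance of $f$ at every node is an integer, so $f$ is conserved modulo $1$. Hence there is a function $\phi$ with values in $\R/\mathbb Z$ such that $\phi(e^+)-\phi(e^-)=f_e$ modulo $1$. Let $H(t)$ be the distance from $t$ to the nearest integer, and let $H_j(t)=H(t+j/4)$. For $j=0,1,2,3$, define
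$$D^j_e=H_j(\phi(e^+))-H_j(\phi(e^-))$$
on the support of $f$, and $D^j_e=0$ elsewhere. By the same duality, now over $\R$, each $D^j$ is a circulation. Since $H$ is $1$-Lipschitz, $|D^j_e|\le f_e$. Since $H(t+1/2)=1/2-H(t)$, we have $D^2=-D^0$ and $D^3=-D^1$. Let $D=D^j$ with $j$ uniformly distributed.

It remains to bound $\E|D_e|=(|D^0_e|+|D^1_e|)/2$. The curve
$$t\mapsto\big(H_0(t)+H_1(t),\,H_0(t)-H_1(t)\big)$$
travels at speed $2$ around an axis-parallel square of side $1/2$. The number $|D^0_e|+|D^1_e|$ is the sup-norm distance between its points at $t=\phi(e^+)$ and $t=\phi(e^-)$. If these points lie on opposite sides, that distance is $1/2$. Otherwise, it is at least half of their distance along the boundary, which is $2H(f_e)$. In both cases it is at least $H(f_e)=\min\{f_e,1-f_e\}$.
\end{proof}

\begin{theorem}\label{thm:planar}
Let the network be planar and let Assumption~\ref{ass:info} hold. For every $\eta$-spread target $f$, there is a stable policy with at most five lottery outcomes and
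$$J\le\frac{16}{\alpha\eta}\,C(f).$$
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prp:reduction} and Lemma~\ref{lem:planar}.
\end{proof}

The policy is explicit. For each message, it requires the face potentials of the target and one ordinary Wardrop equilibrium, for the delays \eqref{eq:smoothed}.

\subsection{Arbitrary networks}
Without planarity there are no face potentials. We use a Gaussian circulation instead. Its sources are placed, by a fixed point argument, only where the other sources provide too little variance. A maximum principle then bounds the variance on all links.

\begin{lemma}\label{lem:general}
On any network with $n$ links, every acyclic flow has a dither of strength $1/\big(25\sqrt{\ln(2n)}\big)$.
\end{lemma}

\begin{proof}
Delete the links outside the support of the flow $f$, and let $\mu_e=\min\{f_e,1-f_e\}$. Let $\mc K$ be the polytope of circulations $\delta$ with $|\delta_e|\le f_e$ for all $e$. We show that, for every vector $\omega\ge0$ of link weights,
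\begin{equation}\label{eq:goal}
\sum_e\omega_e\mu_e\le25\sqrt{\ln(2n)}\;\Gamma,\quad\Gamma:=\max_{\delta\in\mc K}\sum_e\omega_e|\delta_e|.
\end{equation}
The maximum is attained at a vertex. The minimax theorem then gives a distribution on the vertices of $\mc K$ with $25\sqrt{\ln(2n)}\,\E|\delta_e|\ge\mu_e$ for all $e$. Multiplying by an independent random sign yields the dither.

\emph{Step 1: level cuts.} For $\psi$ in $\R^{\mc V}$, let $\nabla_e=\psi_{\xi(e)}-\psi_{\sigma(e)}$. By linear programming duality, the maximum of $\omega\cdot\delta$ over $\mc K$ equals the minimum of $\sum_ef_e|\omega_e-\nabla_e|$ over $\psi$. Fix a minimizer $\psi$. Since $\omega\ge0$, we have $|\omega_e-\nabla_e|=|\omega_e-(\nabla_e)_+|+(-\nabla_e)_+$, and therefore
\begin{equation}\label{eq:dual}
\sum_ef_e|\omega_e-(\nabla_e)_+|+\sum_ef_e(-\nabla_e)_+\le\Gamma.
\end{equation}
For $t$ in $\R$, let $U_t=\{e:\psi_{\sigma(e)}\le t<\psi_{\xi(e)}\}$. Let $b_t$ be the total flow on the links with $\psi_{\xi(e)}\le t<\psi_{\sigma(e)}$. By conservation, the total flow on $U_t$ is $1+b_t$ if $t$ is in $I=[\psi_o,\psi_d)$, and is at most $b_t$ otherwise. If $I$ is empty, put $Q=0$ and go to Step 5.

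\emph{Step 2: a Markov chain.} Generate a random path from $o$ by leaving each node along a link chosen with probability proportional to its flow. Since $f$ is acyclic, the path ends at $d$ and contains link $e$ with probability $f_e$. We denote averages over this path by $\langle\cdot\rangle$.

The values of $\psi$ divide $I$ into consecutive half-open intervals $I_1,\dots,I_T$, on each of which $U_t$ is constant. Let $e_i$ be the first link of the path that belongs to $U_t$ for $t$ in $I_i$. The positions of $e_1,\dots,e_T$ along the path are non-decreasing stopping times, so $(e_i)$ is a Markov chain. Let $p_{ie}\le f_e$ be the probability that $e_i=e$. Then
\begin{equation}\label{eq:defect}
\sum_{e\in U_t}(f_e-p_{ie})=b_t,\qquad t\in I_i.
\end{equation}
In Step 3, only pairs $(i,e)$ with $p_{ie}>0$ are considered.

\emph{Step 3: Gaussian sources.} Let $\gamma_{ie}$ be independent standard Gaussian variables, independent of the path. For a linear combination of them, $\|\cdot\|$ denotes its standard deviation. Given amplitudes $h_{ie}$ in $[0,1]$, define
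$$\zeta_i(e)=h_{ie}\Big(\gamma_{ie}-\sum_{l}q_{il}\gamma_{il}\Big),\qquad q_{il}=\frac{p_{il}h_{il}}{\sum_{l'}p_{il'}h_{il'}},$$
with $q_{il}=0$ if the denominator vanishes. Then $\langle\zeta_i(e_i)\rangle=0$, and
\begin{equation}\label{eq:source}
(1-q_{ie})^2h_{ie}^2\le\|\zeta_i(e)\|^2\le2h_{ie}^2.
\end{equation}
The coefficients of $\zeta_i(e)$ are continuous in $h$. Where the denominator vanishes, this follows from the upper bound in \eqref{eq:source}. Hence
$$V_{ie}(h)=\Big\|\Big\langle\sum_{j\ne i}\zeta_j(e_j)\,\Big|\,e_i=e\Big\rangle\Big\|^2$$
is continuous in $h$. By Brouwer's theorem, we can choose $h$ so that $h_{ie}=(1-V_{ie}(h))_+$ for all $(i,e)$.

Let $\Xi=\sum_j\zeta_j(e_j)$ and $r_{ie}=\langle\Xi\,|\,e_i=e\rangle$. Sources with different indices $j$ are independent, so $\|r_{ie}\|^2=V_{ie}+\|\zeta_i(e)\|^2$. By \eqref{eq:source},
\begin{align}
q_{ie}\le\tfrac12&\implies\|r_{ie}\|^2\ge V_{ie}+\tfrac14(1-V_{ie})_+^2\ge\tfrac14,\label{eq:low}\\
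h_{ie}>0&\implies\|r_{ie}\|^2\le V_{ie}+2(1-V_{ie})^2\le2.\label{eq:up}
\end{align}
For each $i$, the premise of \eqref{eq:low} fails for at most one link.

Let $r^-_{ie}$ and $r^+_{ie}$ be the parts of $r_{ie}$ due to the indices $j\le i$ and $j\ge i$, respectively. We claim that
\begin{equation}\label{eq:max}
\|r^-_{ie}\|^2\le2,\qquad\|r^+_{ie}\|^2\le2,\qquad\forall(i,e).
\end{equation}
If $h_{ie}>0$, this follows from \eqref{eq:up} and independence. If $h_{ie}=0$, then $\zeta_i(e)=0$. By the Markov property, $r^-_{ie}$ is then a convex combination of the $r^-_{i-1,l}$, or is zero if $i=1$. Likewise, $r^+_{ie}$ is a convex combination of the $r^+_{i+1,l}$, or is zero if $i=T$. Forward and backward induction on $i$ give \eqref{eq:max}.

\emph{Step 4: a Gaussian circulation.} Define
$$Q_e=\big\langle\Xi\,\1\{\text{the path contains }e\}\big\rangle.$$
Every path carries one unit from $o$ to $d$ and $\langle\Xi\rangle=0$, so $Q$ is a circulation.

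For $0\le j\le T$, let $\mc A_{ej}$ be the event that $e$ lies on the path strictly after $e_j$ and no later than $e_{j+1}$. The first requirement is void if $j=0$, and the second if $j=T$. These events partition the event that the path contains $e$. The event $\mc A_{ej}$ is determined by the piece of the path from $e_j$ to $e_{j+1}$. Conditioning on that piece and using the strong Markov property, we see that $\langle\Xi\,|\,\mc A_{ej}\rangle$ is a convex combination of sums $r^-_{jl}+r^+_{j+1,l'}$, where terms with index $0$ or $T+1$ are zero. The two terms of each sum are independent. Hence \eqref{eq:max} gives
$$\|\langle\Xi\,\1_{\mc A_{ej}}\rangle\|\le2\langle\1_{\mc A_{ej}}\rangle.$$
Summing over $j$ yields
\begin{equation}\label{eq:Qup}
\|Q_e\|\le2f_e.
\end{equation}
Now let $t\in I_i$ and $e\in U_t$. The event $\{e_i=e\}$ is the union of the $\mc A_{ej}$ with $j<i$. Applying the same bound to the events with $j\ge i$, we get
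$$\|Q_e\|\ge p_{ie}\|r_{ie}\|-2(f_e-p_{ie}),$$
where the first term is zero if $p_{ie}=0$. Let $e^*$ maximize $p_{ie}$. By \eqref{eq:defect} and \eqref{eq:low},
\begin{equation}\label{eq:Qlow}
\sum_{e\in U_t}\|Q_e\|\ge\tfrac12(1-p_{ie^*})-2b_t.
\end{equation}

\emph{Step 5: integration and rescaling.} We claim that, for every $t$ in $\R$,
\begin{equation}\label{eq:level}
\sum_{e\in U_t}\mu_e\le4\sum_{e\in U_t}\|Q_e\|+9b_t.
\end{equation}
For $t$ outside $I$, the left-hand side is at most $b_t$. For $t$ in $I_i$, it is at most
$$(1-f_{e^*})+(1+b_t-f_{e^*})\le2(1-p_{ie^*})+b_t,$$
and \eqref{eq:Qlow} applies. Integrating \eqref{eq:level} over $t$ gives
$$\sum_e(\nabla_e)_+\big(\mu_e-4\|Q_e\|\big)\le9\sum_ef_e(-\nabla_e)_+.$$
By \eqref{eq:Qup}, $\big|\mu_e-4\|Q_e\|\big|\le9f_e$. Together with \eqref{eq:dual}, this yields
\begin{equation}\label{eq:almost}
\sum_e\omega_e\mu_e\le4\sum_e\omega_e\|Q_e\|+9\Gamma.
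\end{equation}
Finally, let $Q^*=\max_e|Q_e|/f_e$. Since $Q$ belongs to $Q^*\mc K$, we have $\sum_e\omega_e|Q_e|\le Q^*\Gamma$. By \eqref{eq:Qup} and the standard bound on the maximum of Gaussian variables, $\E[Q^*]\le2\sqrt{2\ln(2n)}$. Also, $\E|Q_e|=\sqrt{2/\pi}\,\|Q_e\|$. Hence
$$\sum_e\omega_e\|Q_e\|\le2\sqrt{\pi\ln(2n)}\;\Gamma.$$
Since $9+8\sqrt{\pi\ln(2n)}\le25\sqrt{\ln(2n)}$ for $n\ge1$, inequality \eqref{eq:almost} implies \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:general}
Let the network have $n$ links and let Assumption~\ref{ass:info} hold. For every $\eta$-spread target $f$, there is a stable policy with
$$J\le\frac{200\sqrt{\ln(2n)}}{\alpha\eta}\,C(f).$$
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prp:reduction} and Lemma~\ref{lem:general}.
\end{proof}

\begin{remark}
Suppose that each trip can be made in either of two equivalent time slots, so that the network consists of two identical copies of an arbitrary network, joined at $o$ and $d$. If the functions $r\tau_e(w,r)$ are convex in $r$, some acyclic system optimum is the same on both copies, and is thus $1$-spread. Changing its sign on a random copy gives a dither of strength $1$. Under Assumption~\ref{ass:info}, Proposition~\ref{prp:reduction} then gives a stable policy within a factor $8/\alpha$ of the system optimum, whatever the topology.
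\end{remark}

\subsection{Lower bounds}
In this subsection $W$, $M$, and $\bar M$ are deterministic. We first show that the dependence on $\alpha$ in Theorems~\ref{thm:planar} and~\ref{thm:general} has the right order. The instance adapts the one that shows the factor $1/\alpha$ to be tight for Stackelberg strategies \cite{roughgarden}.

\begin{prp}\label{prp:alpha}
For every $\alpha$ in $(0,1)$ and $\varepsilon$ in $(0,\beta)$, there is a network of three parallel links that has a $1$-spread target of cost $\alpha+\varepsilon$, and on which every stable policy has cost $1$.
\end{prp}

\begin{proof}
Let $s=\beta-\varepsilon$ and $s<s'<\beta$. The delay of links $1$ and $2$ is $0$ on $[0,s/2]$, is $1$ on $[s'/2,1]$, and is affine in between. Link $3$ has constant delay $1$. The target $(s/2,s/2,1-s)$ is $1$-spread and costs $\alpha+\varepsilon$.

Consider a stable policy, and let $Y_e=1-\tau_e(F_e)\ge0$, so that $Y_3=0$. If $Y_e>0$, then $\beta Z_e\le F_e\le s'/2$. By \eqref{eq:stable},
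$$\max_e\E[Y_e]\le\E[Z_1Y_1+Z_2Y_2]\le\frac{s'}{\beta}\max_e\E[Y_e].$$
Since $s'<\beta$, all delays equal $1$ almost surely.
\end{proof}

The last result shows that stability cannot be replaced by obedience in Theorems~\ref{thm:planar} and~\ref{thm:general}.

\begin{theorem}\label{thm:obedient}
For every $\alpha$ in $(0,1)$ and every integer $K\ge2$, there is a planar network with $n=5K$ links and convex delays that has a $1$-spread target of cost at most $1$, and on which every obedient policy has cost
$$J\ge\frac{(1-\alpha)^2}{20}\,n.$$
\end{theorem}

\begin{proof}
Let $c=\beta/2$ and $s=(1-c)/K$, and let $\lambda$ be a large number. The nodes are $u_0=o$, $u_1,\dots,u_K$, $v_1,\dots,v_K$, and $d$. The links and their delays at load $r$ are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
name & link & range & delay\\
\hline
trunk $j$ & $(u_{j-1},u_j)$ & $1\le j\le K$ & $\lambda(r-c)_+$\\
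slow ramp $j$ & $(u_{j-1},v_j)$ & $1\le j\le K$ & $1$\\
fast ramp $j$ & $(u_j,v_j)$ & $1\le j\le K$ & $0$\\
exit $j$ & $(v_j,d)$ & $1\le j\le K$ & $\lambda^2(r-s)_+$\\
entry $j$ & $(o,u_j)$ & $1\le j<K$ & $\lambda^2(r-s)_+$\\
end & $(u_K,d)$ & & $0$\\
\hline
\end{tabular}
\end{center}
The network is acyclic. It is also planar: draw the trunk on a line, the entries above it, and all other links below it.

The target sends $c$ along the trunk and the end link. For each $j$, it sends $s$ along entry $j-1$ (if $j>1$), slow ramp $j$, and exit $j$. No link carries more than $1/2$, and the cost is $Ks\le1$.

Consider an obedient policy. We may assume that $J\le K$, since otherwise the claim holds. Let $O_1$ be the sum of $(F_e-c)_+$ over the trunk links, and let $O_2$ be the sum of $(F_e-s)_+$ over the entries and exits. Then
\begin{equation}\label{eq:overflow}
c\lambda\,\E[O_1]+s\lambda^2\,\E[O_2]\le J\le K.
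\end{equation}

All the traffic leaves the set $\{u_0,\dots,u_{j-1},v_1,\dots,v_{j-1}\}$. It does so through $K-j$ entries, $j-1$ exits, trunk link $j$, and slow ramp $j$. Hence slow ramp $j$ carries at least
$$1-(K-1)s-c-O_1-O_2=s-O_1-O_2.$$
Let $z_j$ be the mass of free users on slow ramp $j$. Each path contains at most one slow ramp, so the captive vehicles contribute at most $\alpha$ to all slow ramps together. As $Ks-\alpha=\beta/2$,
\begin{equation}\label{eq:ramps}
\sum_j\E[z_j]\ge\frac\beta2-K\,\E[O_1+O_2].
\end{equation}

A user assigned to slow ramp $j$ can replace it by trunk link $j$ followed by fast ramp $j$. Let $T_j\le\lambda$ be the delay of trunk link $j$. Summing \eqref{eq:obedient} over the paths through slow ramp $j$ gives $\E[z_j]\le\E[z_jT_j]$. Now $z_j$ is at most the flow on exit $j$, and $\sum_jT_j=\lambda O_1$. Therefore
\begin{equation}\label{eq:deter}
\sum_j\E[z_j]\le s\lambda\,\E[O_1]+\lambda\,\E[O_2]\le\frac sc\,J+\lambda\,\E[O_2].
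\end{equation}
By \eqref{eq:overflow}, both $\E[O_1+O_2]$ and $\lambda\E[O_2]$ tend to zero as $\lambda\to\infty$, uniformly over the policies considered. Hence \eqref{eq:ramps} and \eqref{eq:deter} give
$$J\ge\frac{c\beta}{2s}-o(1)=\frac{K\beta^2}{4(1-c)}-o(1).$$
For $\lambda$ large enough, this is at least $K\beta^2/4=\beta^2n/20$.
\end{proof}

\begin{remark}
A linear lower bound for deterministic Stackelberg strategies was proved in \cite{bhs}. By Remark~\ref{rem:concepts}, Theorem~\ref{thm:obedient} also covers randomized strategies with private messages, as well as public lotteries. On the same networks, Theorem~\ref{thm:planar} gives a stable policy of cost at most $16/\alpha$.
\end{remark}

\section{Conclusion}
We have studied a fleet that selfish users are free to join, on networks with one origin and one destination. A committed coordinator, at least as informed as the users, can use a private lottery to make joining an equilibrium. For $\eta$-spread targets and arbitrary continuous non-decreasing delays, the cost is within a factor $16/(\alpha\eta)$ of the target on planar networks. Arbitrary networks require at most a further factor of order $\sqrt{\ln n}$. If users may reject their route after seeing it, the worst-case loss is at least linear in $n$.

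We do not know whether the dependence on $\eta$, or the factor $\sqrt{\ln n}$, can be removed. We have shown that joining is an equilibrium, but not that it is the only one. Our policies also create congestion on purpose and rely on users caring only about expected travel time. Risk-averse users and several origin-destination pairs are left for future work.

\end{document}
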